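# Concentration Controls the Fastest Isotropic Reversible Diffusion on Smooth Non-Convex Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-dependent diffusion coefficient can accelerate Langevin Dynamics without changing its Gibbs distribution. We study the best relaxation time attainable with a scalar coefficient of mean one. For every $L$-smooth objective on $\mathbb R^n$ with a normalizable Gibbs density, we prove that the largest variance of a $1$-Lipschitz function determines this optimum up to a factor $O(\sqrt n)$, uniformly in the temperature. We also prove a dimension-free upper bound of Cheeger type in terms of fourth moments. Neither result assumes convexity or a functional inequality. Under exponential concentration, a small modification of the Gibbs distribution satisfies a Poincaré inequality, and its Metropolis chain has a polynomial spectral gap. The dimension-free bound extends to closed manifolds with curvature bounded below, where its exponent is optimal. In Euclidean space we show that a polynomial loss is also necessary. The coefficients come from an existence argument, and we give no method for computing them.

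## 1 Introduction

To minimize a non-convex function $F:\mathbb R^n\to\mathbb R$, one can sample from the Gibbs distribution $\nu\propto e^{-\beta F}$ at a large inverse temperature $\beta$. Langevin Dynamics may need time exponential in $\beta$ to do so. It is the case $a\equiv1$ of the reversible diffusion

$$dX_t=\big(-a(X_t)\nabla F(X_t)+\beta^{-1}\nabla a(X_t)\big)dt+\sqrt{2\beta^{-1}a(X_t)}\,dW_t,\tag{1}$$

where $a$ is a positive scalar function. Fujino [11] proposed a coefficient that grows with $F$ and interpreted it as a change of clock. He identified the optimal choice of $a$, and criteria for it, as the main goal of this approach.

This paper gives a criterion for how fast the optimal diffusion is. One obstruction is immediate. If a Lipschitz function fluctuates widely under $\nu$, then every diffusion of bounded average speed is slow. We prove quantitative converses. The difficulty is that a single scalar function must accelerate all observables at once, although their bottlenecks may lie in different places.

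### 1.1 Our Contributions

Let $\beta\tau_*$ be the infimum of the relaxation time of (1) subject to $\int a\,d\nu=1$. Let $V_p$ be the largest squared $L^p(\nu)$ deviation of a $1$-Lipschitz function from its mean. Throughout, $c$ and $C$ denote positive universal constants.

For $L$-smooth $F$, we prove in Theorem 3.1 that

$$V_2\le\tau_*\le C\min\{\sqrt n\,V_2,\ \beta L\,V_4^2\}.$$

The first upper bound has no explicit dependence on $\beta$ or $L$. The second has none on $n$.

Suppose in addition that Lipschitz functions have exponential tails at scale $R$. Theorem 3.2 then shows that $\nu$ makes up all but an $\varepsilon$ fraction of a distribution with Poincaré constant at most $C\beta LR^4/\varepsilon$. This is a dimension-free converse to the Gromov–Milman theorem for smooth potentials, up to that modification. The same theorem gives a guarantee in discrete time.

On closed manifolds, a lower bound on the Bakry–Émery curvature replaces smoothness (Theorem 3.3), and the resulting quadratic bound is attained (Theorem 4.1). In $\mathbb R^n$, the exponent $2$ in $\beta L\tau_*\le C(\beta LV_4)^2$ cannot be lowered below $3/2$ (Theorem 4.2).

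### 1.2 Related Works

Particular state-dependent coefficients are studied in [8, 9, 10, 11]. Lelièvre et al. [18] formulate the optimization of the spectral gap as a convex problem, and obtain optimality conditions and a homogenized limit. A related problem for asymptotic variances is treated in [5].

The closest work is by Cui, Tong and Zahm [7]. Under a regularity assumption, they solve the matrix-valued problem with a constraint on the mean trace. Their inequality (22) is our lower bound $V_2\le\tau_*$. Replacing their optimal matrix by its trace gives $\tau_*\le\operatorname{tr}\operatorname{Cov}(\nu)\le nV_2$. To our knowledge, this was the best general upper bound in terms of concentration.

A Poincaré inequality implies exponential concentration [13]. E. Milman proved a converse for convex $F$ [20]. His extension to negative curvature requires Gaussian concentration strong enough to dominate the curvature [21]. Another converse requires concentration of all product powers of $\nu$ [12]. These results keep $a\equiv1$. By optimizing $a$, we can drop their additional hypotheses.

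Several of our ideas come from the fastest mixing problem on graphs. Its duality with maximum variance embeddings appears in [23]. Its relation to vertex expansion is established in [14, 16, 22], with a loss logarithmic in the size or degree of the graph. Rounding by Gaussian projection is used there and in [3, 19]. Our new step replaces the union bound over neighbors by an entropy inequality for the heat kernel, which has no dimension dependence.

We also use the conditional distributions of the proximal sampler [6, 17]. Our manifold example adapts the proximity graphs of [16, 19]. Our Euclidean example is inspired by the quotients of the cube in [15].

## 2 Preliminaries

We write $\nu(f)=\int f\,d\nu$, and $\gamma_t$ for the density of $\mathcal N(0,tI_n)$. For a map $T=(T_1,\dots,T_m)$, we set

$$\operatorname{Var}_\nu T=\sum_i\operatorname{Var}_\nu T_i,\qquad\|\nabla T\|^2=\sum_i\|\nabla T_i\|^2.$$

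We always assume that $e^{-\beta F}$ is integrable. A function $F\in C^2$ is *$L$-smooth* if $-LI_n\preceq\nabla^2F\preceq LI_n$.

### 2.1 Reversible Diffusion

Let $a$ be smooth and positive, with $\nu(a)<\infty$. The Dirichlet form of (1) is $\beta^{-1}\int a\|\nabla f\|^2d\nu$.

**Definition 2.1.** Let $\tau(a)$ be the least constant such that

$$\operatorname{Var}_\nu f\le\tau(a)\int a\|\nabla f\|^2d\nu\qquad\text{for all }f\in C_c^\infty.$$

Set $\tau_*=\inf_a\tau(a)\nu(a)$. The Poincaré constant $C_P(\nu)$ is $\tau(1)$.

The relaxation time of (1) is $\beta\tau(a)$. In particular, the law $\rho_t$ of $X_t$ satisfies

$$\mathrm{KL}(\rho_t\|\nu)\le e^{-2t/(\beta\tau(a))}\chi^2(\rho_0\|\nu).$$

Define the modified landscape and its Gibbs distribution by

$$F_a=F-\beta^{-1}\log a,\qquad\mu_a=a\nu/\nu(a).$$

The process (1) is Langevin Dynamics for $F_a$, run with the clock $\int_0^ta(X_s)ds$. The average speed of this clock is $\nu(a)$, which explains the normalization of $\tau_*$.

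### 2.2 Concentration and the Poincaré Inequality

**Definition 2.2.** With suprema over bounded $1$-Lipschitz functions, let

$$V_p=\sup_f\|f-\nu(f)\|_{L^p(\nu)}^2,\qquad R=R(\nu)=\inf\Big\{r>0:\sup_f\nu\big(e^{|f-\nu(f)|/r}\big)\le2\Big\}.$$

The quantity $V_2$ is the spread constant of [1]. We have $V_2\le V_4\le5R^2$. We use the following standard facts [4, 13].

* **(P1)** If $\mu\propto e^{-U}$ and $\nabla^2U\succeq\Lambda I_n$ with $\Lambda>0$, then $C_P(\mu)\le1/\Lambda$.
* **(P2)** Every $\mu$ satisfies $R(\mu)^2\le C\,C_P(\mu)$.
* **(P3)** A product of log-concave distributions on intervals of length at most $D$ has $C_P\le CD^2$.

## 3 Main Results

All proofs are given in the appendices.

### 3.1 Theory

**Theorem 3.1.** *Let $F$ be $L$-smooth on $\mathbb R^n$, and put $B=\min\{\sqrt n\,V_2,\ \beta LV_4^2\}$. Then*

$$V_2\le\tau_*\le CB.$$

*If $V_2<\infty$, then for every $\varepsilon\in(0,1]$ there is a smooth $a$ with $\tau(a)\le CB/\varepsilon$ and*

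$$a\ge1,\qquad\nu(a)\le1+\varepsilon,\qquad\nabla^2F_a\preceq3LI_n.\tag{2}$$

*Remark.* Consider $F(x)=w(x_1)+\frac12\sum_{i\ge2}x_i^2$, where $w$ is a fixed symmetric double well that is quadratic at infinity. As $\beta\to\infty$, the scale $R$ stays bounded uniformly in $n$, while $\tau(1)$ grows exponentially. So no bound of this form holds for Langevin Dynamics.

Nor does one hold under a bound on $\nu(a^2)$, the type of quantity that appears in the discretization estimate of [11]. Indeed, Cauchy–Schwarz gives

$$\tau(a)\,\nu(a^2)^{1/2}\ge\operatorname{Var}_\nu f\,/\,\|\nabla f\|_{L^4(\nu)}^2.$$

The right side is exponentially large when $f$ switches from $0$ to $1$ near the top of the barrier.

The next theorem concerns the modified landscape itself. The random walk Metropolis chain with target density $\mu$ and proposal variance $s$ has Dirichlet form

$$\mathcal D_\mu(f)=\frac12\iint(f(x)-f(z))^2\gamma_s(x-z)\min\{\mu(x),\mu(z)\}\,dx\,dz.$$

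Its spectral gap is $\inf_f\mathcal D_\mu(f)/\operatorname{Var}_\mu f$.

**Theorem 3.2.** *Let $F$ be $L$-smooth on $\mathbb R^n$ with $R<\infty$, and put $B_R=R^2\min\{\sqrt n,\ \beta LR^2\}$. For every $\varepsilon\in(0,1]$ there is a smooth $a$ satisfying (2) such that:*

1. *both $\tau(a)$ and $C_P(\mu_a)$ are at most $CB_R/\varepsilon$;*
2. *the Metropolis chain for $\mu_a$ with $s=1/(6\beta Ln)$ has spectral gap at least $c\varepsilon/(n\beta LB_R)$.*

*Conversely, every probability measure $\mu\ge\nu/2$ satisfies $C_P(\mu)\ge cR^2$.*

Thus the best Poincaré constant among all $\mu\ge\nu/2$ lies between $cR^2$ and $C\beta LR^4$, in every dimension.

Definitions 2.1 and 2.2 also make sense on a Riemannian manifold.

**Theorem 3.3.** *Let $F$ be smooth on a closed connected Riemannian manifold. Suppose that $\operatorname{Ric}+\beta\nabla^2F\succeq-\Lambda$ for some $\Lambda\ge0$. Then*

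$$V_2\le\tau_*\le C(V_4+\Lambda V_4^2).$$

### 3.2 Discretized Algorithm

Theorem 3.2 applies to the following scheme, which assumes that $a$ can be evaluated.

**Algorithm 1.** Given $x_0$ and a number of steps $N$:

1. For $j=0,\dots,N-1$, draw $z\sim\mathcal N(x_j,I_n/(6\beta Ln))$. Set $x_{j+1}=z$ with probability $\frac12\min\{1,e^{\beta(F_a(x_j)-F_a(z))}\}$, and $x_{j+1}=x_j$ otherwise.
2. Return $x_N$ with probability $1/a(x_N)$. Otherwise start again.

In the first stage, the $\chi^2$ divergence from $\mu_a$ is halved every $Cn(\beta LR^2)^2/\varepsilon$ steps. The second stage is rejection sampling. It turns $\mu_a$ into $\nu$, with acceptance probability at least $1/(1+\varepsilon)$.

## 4 Examples

The following examples show that a polynomial loss in the dimension-free bounds is unavoidable.

**Theorem 4.1.** *For infinitely many $n$, there is a closed connected $n$-dimensional manifold with $\operatorname{Ric}\succeq-Cn$ whose uniform distribution satisfies $V_4\le C$ and $\tau_*\ge cn$.*

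With $\Lambda=Cn$, this gives $\Lambda\tau_*\ge c(\Lambda V_4)^2$. Theorem 3.3 forces $\Lambda V_4\to\infty$ along the sequence, so its exponent is optimal. The example also shows that the bound $C\sqrt n\,V_2$ does not extend to all manifolds.

**Theorem 4.2.** *There is a universal $L$ with the following property. For infinitely many $n$, there is an $L$-smooth $F$ on $\mathbb R^n$ such that, at $\beta=100\log n$,*

$$V_4\le C\qquad\text{and}\qquad\tau_*\ge c\sqrt{\beta/\log\beta}.$$

For these objectives, Theorem 3.1 gives $\tau_*\le C\beta$.

## 5 Conclusion and Future Work

For smooth objectives, concentration of Lipschitz functions controls the speed of the best isotropic reversible diffusion. Energy barriers matter only through their effect on concentration and smoothness.

Two exponents remain open in $\mathbb R^n$. The best exponent in the dimension-free bound lies in $[3/2,2]$. The worst ratio $\tau_*/V_2$ is at most $C\sqrt n$, and is at least $c\sqrt{\log n/\log\log n}$ for infinitely many $n$. Our coefficient depends on the whole landscape, and it would be useful to identify classes of objectives for which it can be learned efficiently.

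## A Preparation for the Proof

Lemmas A.1, A.3 and A.4 hold both on $\mathbb R^n$ and on closed manifolds. We write $d$ for the distance.

**Lemma A.1.** *Every bounded smooth map $T$ with bounded gradient satisfies $\operatorname{Var}_\nu T\le\tau_*\sup\|\nabla T\|^2$. In particular, $V_2\le\tau_*$.*

*Proof.* If $T$ has compact support, sum the inequality of Definition 2.1 over its coordinates. In general, multiply $T$ by cutoffs that tend to $1$ and whose gradients tend uniformly to $0$. The last claim follows by smoothing Lipschitz functions. ∎

**Lemma A.2.** *Let $\mathcal C$ be a convex set of continuous functions on a compact metric space, each with a nonnegative maximum. Then some probability measure $\pi$ satisfies $\pi(\phi)\ge0$ for all $\phi\in\mathcal C$.*

*Proof.* By Hahn–Banach, a nonzero continuous functional separates $\mathcal C$ from the open convex cone of strictly negative functions. It is a positive functional, and it is nonnegative on $\mathcal C$. Normalize it and apply the Riesz representation theorem. ∎

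Define the concentration function

$$\alpha(r)=\sup\big\{\nu(d(\cdot,A)\ge r):A\text{ closed},\ \nu(A)\ge\tfrac12\big\}.$$

**Lemma A.3.** *For $p\in\{2,4\}$, we have $\int_0^\infty r^{p-1}\alpha(r)\,dr\le CV_p^{p/2}$.*

*Proof.* Assume $V_p<\infty$ and put $s=3\sqrt{V_p}$. If a bounded $1$-Lipschitz $f$ vanishes on a set of measure at least $1/2$, then $|\nu(f)|^p\le2V_p^{p/2}$, so $\|f\|_p\le s$. By truncation, $\|d(\cdot,A)\|_p\le s$ whenever $\nu(A)\ge1/2$.

Take closed sets $A_1,A_2,\dots$ of measure at least $1/2$. Put $r_k=2^ks$ and $A=\bigcap_{k\ge1}\{d(\cdot,A_k)\le r_k\}$. Markov's inequality gives $\nu(A^c)\le\sum_k2^{-kp}\le1/3$. If $d(x,A_k)\ge2r_k$, then $d(x,A)\ge r_k$. Hence

$$\sum_kr_k^p\,\nu\big(d(\cdot,A_k)\ge2r_k\big)\le2\int d(x,A)^p\,\nu(dx)\le2s^p.$$

Taking the supremum over the sets gives $\sum_kr_k^p\alpha(2r_k)\le2s^p$. The claim follows because $\alpha$ is non-increasing and at most $1$. ∎

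The next lemma transfers concentration from scalar functions to maps. Its hypothesis involves $\Psi$ at only one of the two points, so the other point may depend on the direction $g$.

**Lemma A.4.** *Let $u$ be a bounded continuous map into $\mathbb R^m$, let $t>0$, and let $G\sim\mathcal N(0,I_m)$. Suppose that a measurable $\Psi\ge0$ satisfies $\mathbb E\Psi(G,x)\le1$ for every $x$, and that*

$$|\langle g,u(x)-u(x')\rangle|\le2d(x,x')\sqrt{\Psi(g,x)+d(x,x')^2/t}\tag{3}$$

*for all $g,x,x'$. Then, for independent $X,X'\sim\nu$ and every $r>0$,*

$$\mathbb P\big(\|u(X)-u(X')\|>24(r+r^2/\sqrt t)\big)\le12\alpha(r).\tag{4}$$

*Consequently, $\operatorname{Var}_\nu u\le C(V_2+V_4^2/t)$.*

*Proof.* Put $\ell=2r\sqrt{8+r^2/t}$. With $G$ independent of $(X,X')$, consider the event

$$E=\big\{\Psi(G,X)\le8,\ \Psi(G,X')\le8,\ |\langle G,u(X)-u(X')\rangle|>2\ell\big\}.$$

First condition on $G=g$. Let $b$ be a median of $\langle g,u\rangle$. The closed sets $\{\langle g,u\rangle\le b\}$ and $\{\langle g,u\rangle\ge b\}$ both have measure at least $1/2$. If $\Psi(g,x)\le8$ and $x$ is at distance less than $r$ from both sets, then (3) gives $|\langle g,u(x)\rangle-b|\le\ell$. So on $E$, one of $X,X'$ is at distance at least $r$ from one of the sets. Therefore $\mathbb P(E)\le4\alpha(r)$.

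Now condition on $X,X'$ with $\|u(X)-u(X')\|>4\ell$. By Markov's inequality, the conditional probability of $E$ is at least

$$\mathbb P(|G_1|\ge\tfrac12)-\tfrac28>\tfrac13.$$

Since $4\ell\le24(r+r^2/\sqrt t)$, this proves (4). Integrating (4) gives

$$\operatorname{Var}_\nu u=\tfrac12\mathbb E\|u(X)-u(X')\|^2\le C\int_0^\infty(r+r^3/t)\,\alpha(r)\,dr,$$

and Lemma A.3 finishes the proof. ∎

For the rest of this appendix, $F$ is $L$-smooth on $\mathbb R^n$ and $V_2<\infty$. Put

$$U=\beta F,\qquad\Lambda=\beta L,\qquad h=\frac1{2\Lambda},\qquad\nu_h=\nu*\gamma_h.$$

The measure $\nu$ has a finite second moment, and $\nabla U$ grows at most linearly. Integration by parts gives $\operatorname{Cov}_\nu(x_1,\partial_1U)=1$ and $\nu((\partial_1U)^2)=\nu(\partial_{11}U)\le\Lambda$. By Cauchy–Schwarz, $V_2\ge1/\Lambda$. It follows that

$$1/\Lambda\le V_2\le B\le CB_R,\qquad R^2\le CB_R.\tag{5}$$

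**Lemma A.5.** *If $T:\mathbb R^n\to\mathbb R^m$ is bounded and $C^1$ with $\|\nabla T\|\le1$, then $\operatorname{Var}_{\nu_h}T\le CB$.*

*Proof.* Write $P_tf=f*\gamma_t$, and define

$$q_g=\tfrac14\|\nabla\langle g,T\rangle\|^2,\qquad\Psi(g,x)=\log P_t(e^{q_g})(x).$$

At each point, $4q_G$ is distributed as $\sum_i\sigma_i^2G_i^2$ with $\sum_i\sigma_i^2\le1$. Convexity gives $\mathbb Ee^{q_G}\le\mathbb Ee^{G_1^2/4}=\sqrt2$. By Jensen's inequality, $\mathbb E\Psi(G,x)\le1$.

The KL divergence between $\mathcal N(z,tI_n)$ and $\mathcal N(x,tI_n)$ is $\|z-x\|^2/(2t)$. The variational formula for KL divergence therefore gives

$$\|\nabla\langle g,P_tT\rangle(z)\|^2\le4P_tq_g(z)\le4\Big(\Psi(g,x)+\frac{\|z-x\|^2}{2t}\Big).$$

Integrating along the segment from $x$ to $x'$ proves (3) for $u=P_tT$, for every $t>0$. Taking $t=h$ and using (5), we obtain

$$\operatorname{Var}_\nu P_hT\le C\Lambda V_4^2.\tag{6}$$

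Next, $T$ is $1$-Lipschitz, so $\|T-P_tT\|\le\sqrt{nt}$ everywhere. For each $r$, apply (4) with $t=r^2/\sqrt n$. This gives

$$\mathbb P\big(\|T(X)-T(X')\|>50n^{1/4}r\big)\le12\alpha(r).$$

By Lemma A.3, $\operatorname{Var}_\nu T\le C\sqrt n\,V_2$. The map $P_hT$ satisfies the same hypotheses as $T$, so it obeys this bound too. Together with (6), this gives $\operatorname{Var}_\nu P_hT\le CB$.

Finally, the law of total variance and (P1) give $\operatorname{Var}_{\nu_h}T\le h+\operatorname{Var}_\nu P_hT\le CB$. ∎

**Lemma A.6.** *Suppose $R<\infty$. Let $S$ be a bounded $C^1$ map with $\nu_h(S)=0$ and $\|\nabla S\|^2\le\theta^2(1+\|S\|^2)$. If $\theta^2B_R\le c$, then $\nu_h(\|S\|^2)\le C\theta^2B_R$.*

*Proof.* Put $\omega=(1+\|S\|^2)^{1/2}$ and $Y=S/\omega$. The chain rule gives $\|\nabla Y\|\le\theta$ and $\|\nabla\log\omega\|\le\theta$. Also $\|Y\|\le1$. By Lemma A.5, $\operatorname{Var}_{\nu_h}Y\le C\theta^2B$.

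For a Lipschitz $f$, write $f(x+z)=(f(x+z)-P_hf(x))+P_hf(x)$. The triangle inequality for the exponential Orlicz norm gives $R(\nu_h)\le R(\gamma_h)+R\le CR$.

Set $\omega_0=\exp\nu_h(\log\omega)$ and $\xi=\log(\omega/\omega_0)$. Since $\theta R$ is small,

$$\nu_h\big((\omega-\omega_0)^2\big)\le\omega_0^2\,\nu_h(\xi^2e^{2|\xi|})\le C\omega_0^2\theta^2R^2.$$

Now $S-\omega_0\nu_h(Y)=\omega_0(Y-\nu_h(Y))+(\omega-\omega_0)Y$. Since $S$ is centered and $\omega_0^2\le\nu_h(\omega^2)$, we get

$$\nu_h(\|S\|^2)\le C\theta^2B_R\big(1+\nu_h(\|S\|^2)\big).$$

For small $c$, the last term can be absorbed into the left side. ∎

Define the conditional distributions

$$K_y(dx)=\frac{\gamma_h(x-y)\,\nu(dx)}{\nu_h(y)}.$$

They satisfy $\int K_y\,\nu_h(dy)=\nu$. The potential of $K_y$ has Hessian between $\Lambda I_n$ and $3\Lambda I_n$. For a bounded smooth map $T$, write $\widehat T(y)=K_y(T)$ and $v_T(y)=\operatorname{Var}_{K_y}T$.

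**Lemma A.7.**

1. *We have $v_T(y)\le\Lambda^{-1}K_y(\|\nabla T\|^2)$ and $\|\nabla\widehat T\|^2\le4\Lambda v_T$.*
2. *If $f$ is continuous with compact support, then $K_y(f)\to0$ as $\|y\|\to\infty$.*
3. *Let $\pi$ be a measure on $\mathbb R^n$ of mass at most $1$. Then $\nu+\varepsilon\int K_y\,\pi(dy)=a\nu$ for a smooth $a$ satisfying (2).*

*Proof.* The first inequality is (P1), which also gives $\operatorname{Cov}(K_y)\preceq I_n/\Lambda$. The second follows from $\nabla\widehat T_i=h^{-1}\operatorname{Cov}_{K_y}(T_i,x)$ and Cauchy–Schwarz.

The mode $x_y$ of $K_y$ solves $\nabla U(x_y)+2\Lambda x_y=2\Lambda y$, so it tends to infinity with $y$. The density of $K_y$ is at most $(3\Lambda)^{n/2}e^{-\Lambda\|x-x_y\|^2/2}$. This proves part 2.

In part 3, $a$ is the convolution of $\gamma_h$ with the positive measure $dy+\varepsilon\,\pi(dy)/\nu_h(y)$. Thus $a\ge1$ and $\nu(a)\le1+\varepsilon$. The function $a(x)e^{\Lambda\|x\|^2}$ is a Laplace transform that is finite almost everywhere. Its domain is convex, so it is finite everywhere. It is therefore smooth and log-convex. Hence $\nabla^2\log a\succeq-2\Lambda I_n$, which gives (2). ∎

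## B Main Proof

### Proof of Theorem 3.1

The lower bound is Lemma A.1. For the upper bound, assume $V_2<\infty$.

Let $T$ be a smooth map with compact support and any finite number of coordinates. By Lemmas A.5 and A.7,

$$\operatorname{Var}_\nu T=\nu_h(v_T)+\operatorname{Var}_{\nu_h}\widehat T\le\kappa\sup v_T,\qquad\kappa=C\Lambda B.$$

The functions $\kappa v_T-\operatorname{Var}_\nu T$ extend continuously to $\mathbb R^n\cup\{\infty\}$ and have nonnegative maxima. They form a convex cone, because concatenating maps adds these functions.

Apply Lemma A.2 and restrict the resulting measure $\pi$ to $\mathbb R^n$. Since $v_f(\infty)=0$,

$$\operatorname{Var}_\nu f\le\kappa\int v_f\,d\pi\le\frac\kappa\Lambda\int K_y(\|\nabla f\|^2)\,\pi(dy)\qquad(f\in C_c^\infty).$$

The coefficient of Lemma A.7 therefore has $\tau(a)\le\kappa/(\Lambda\varepsilon)=CB/\varepsilon$. Taking $\varepsilon=1$ bounds $\tau_*$. ∎

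### Proof of Theorem 3.2

Put $\kappa=C_1\Lambda B_R/\varepsilon$, where $C_1$ is a large universal constant. For $T=(f_i-\nu(f_i))_{i\le m}$ with $f_i\in C_c^\infty$, define

$$\phi_T(y)=\varepsilon\big(\kappa v_T(y)-K_y(\|T\|^2)\big)-\nu(\|T\|^2).$$

These functions again form a convex cone of continuous functions on $\mathbb R^n\cup\{\infty\}$.

We claim that $\max\phi_T\ge0$. Otherwise $T\not\equiv0$, and we may scale it so that $\nu(\|T\|^2)=\varepsilon$. Since $K_y(\|T\|^2)=v_T+\|\widehat T\|^2$, the inequality $\phi_T<0$ gives

$$v_T\le\delta(1+\|\widehat T\|^2),\qquad\delta=\frac1{\kappa-1}.$$

By Lemma A.7, we can apply Lemma A.6 to $\widehat T$ with $\theta^2=4\Lambda\delta$. Its smallness condition holds when $C_1$ is large. Using (5), we obtain

$$\varepsilon=\nu_h(v_T+\|\widehat T\|^2)\le C\delta\Lambda B_R.$$

This is false for large $C_1$, which proves the claim.

Apply Lemma A.2. The term $\kappa v_T-K_y(\|T\|^2)$ is nonpositive at infinity, so we may restrict its integral to $\mathbb R^n$. Let $\pi$ be the restricted measure and $a$ its coefficient from Lemma A.7. Then

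$$\int(f-\nu(f))^2a\,d\nu\le\varepsilon\kappa\int v_f\,d\pi\le\frac\kappa\Lambda\int a\|\nabla f\|^2d\nu.\tag{7}$$

Since $a\ge1$, this proves part 1.

For part 2, put $\Pi=(\nu_h+\varepsilon\pi)/\nu(a)$, so that $\mu_a=\int K_y\,\Pi(dy)$. Theorem 1 of [2] gives the following bound. If a potential has Hessian between $\Lambda_1I_n$ and $\Lambda_2I_n$ with $\Lambda_1>0$, then its Metropolis chain with $s=1/(2\Lambda_2n)$ has spectral gap at least $c\Lambda_1/(\Lambda_2n)$. Hence $\mathcal D_{K_y}(f)\ge c\,v_f(y)/n$.

The minimum of two averages is at least the average of the minima. Combining this with (7),

$$\mathcal D_{\mu_a}(f)\ge\int\mathcal D_{K_y}(f)\,\Pi(dy)\ge\frac cn\int v_f\,d\Pi\ge\frac c{n\kappa}\operatorname{Var}_{\mu_a}f.$$

By density, this extends from $C_c^\infty$ to $L^2(\mu_a)$.

For the converse, let $f$ be bounded and $1$-Lipschitz. By (P2) and $\nu\le2\mu$, we have $\nu(e^{|f-\mu(f)|/r})\le4$ with $r=C\sqrt{C_P(\mu)}$. Jensen's inequality gives $|\nu(f)-\mu(f)|\le r\log4$, and then $R\le4r$. ∎

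### Proof of Theorem 3.3

Let $Q_t$ be the semigroup generated by $\Delta-\beta\nabla F\cdot\nabla$. For $\Lambda t\le1$, the gradient bound and the log-Harnack inequality [4, 24] imply

$$\|\nabla Q_tf\|^2\le e^2Q_t\|\nabla f\|^2,\qquad Q_tq(z)\le\log Q_t(e^q)(x)+d(x,z)^2/t$$

for smooth $f$ and $q$. The spectral theorem gives

$$\operatorname{Var}_\nu T\le2t\,\nu(\|\nabla T\|^2)+\operatorname{Var}_\nu Q_tT.\tag{8}$$

Take $t=\min\{V_4,1/\Lambda\}$ and put $B'=V_4+\Lambda V_4^2$.

Suppose $\|\nabla T\|\le1$. Arguing as in Lemma A.5 along a minimizing geodesic, $u=Q_tT/e$ satisfies (3) with $\Psi(g,x)=\log Q_t(e^{q_g})(x)$. Lemma A.4 and (8) then show, after scaling, that every smooth $T$ satisfies

$$\operatorname{Var}_\nu T\le CB'\sup\|\nabla T\|^2.$$

Apply this to $Q_tT$, and use (8) and the gradient bound once more. We obtain

$$\operatorname{Var}_\nu T\le CB'\max Q_t\|\nabla T\|^2.$$

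Lemma A.2 yields a probability measure $\pi$ with $\operatorname{Var}_\nu f\le CB'\pi(Q_t\|\nabla f\|^2)$ for all smooth $f$. The measure $\pi Q_t$ has a smooth positive density $a$ with respect to $\nu$. This coefficient satisfies $\nu(a)=1$ and $\tau(a)\le CB'$. The lower bound is Lemma A.1. ∎

### Proof of Theorem 4.1

**The graph.** Let $m=k^2$ with $k$ large. Divide $[0,1]^m$ into $k^m$ equal cubes, each of diameter $1$, with centers $z_v$. Join distinct $u,v$ when $\|z_u-z_v\|\le2$.

Comparing volumes bounds each degree by $(\frac52\sqrt{2\pi e})^m\le11^m$. The graph distance from $u$ to $v$ is at most $\|z_u-z_v\|+1$. To see this, cut the segment into pieces of length at most $1$ and round their endpoints to centers.

**The manifold.** Put $n=20m$. A cap of radius $r<\pi/2$ in the unit sphere $S^n$ has relative volume at most $e^{-n\cos^2(r)/2}$. So a maximal $\pi/3$-separated set has at least $e^{n/8}\ge11^m$ points.

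Take one sphere for each vertex. For each incident edge, remove a cap of radius $1/2$ around a different one of these points. For each edge, join the two boundaries by a neck $[0,1]\times S^{n-1}$ with metric $ds^2+\varphi(s)^2g_{S^{n-1}}$. Here $\varphi$ is a fixed smooth function with

$$0<\varphi\le\sin\tfrac12,\qquad\varphi(s)=\varphi(1-s),\qquad\varphi(s)=\sin(\tfrac12-s)\ \text{ near }0.$$

The resulting manifold is closed and connected. Its sectional curvatures are bounded by a universal constant, so $\operatorname{Ric}\succeq-Cn$.

Let $M_v$ be the sphere at $v$ together with its half-necks. Relative to $S^n$, the removed volume is at most $11^me^{-7m}$ and the added volume is at most $C\sqrt n\,11^m2^{-n}$. Hence $\frac14\le k^m\nu(M_v)\le4$.

Rerouting a spherical geodesic along the boundaries of the caps increases its length by a factor of at most $\pi/2$. So each $M_v$ has diameter at most $6$.

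**Concentration.** Let $f$ be $1$-Lipschitz and choose $x_v\in M_v$. Then $|f(x_u)-f(x_v)|\le12(\|z_u-z_v\|+1)$. The function

$$\tilde f(z)=\min_v\big(f(x_v)+12\|z-z_v\|\big)$$

is $12$-Lipschitz. It satisfies $|f(x)-\tilde f(z)|\le24$ whenever $x\in M_v$ and $z$ lies in cube $v$. Applying (P2) and (P3) to $\tilde f$ on $[0,1]^m$ gives $V_4\le C$.

**The test map.** Let $T=z_v$ on the sphere at $v$. Along each neck, interpolate smoothly between the two centers as a function of $s$, with $\|\nabla T\|\le4$. On $M_v$ we have $\|T-z_v\|\le2$. A uniformly random center has variance $(m-1)/12$, so

$$\sqrt{\operatorname{Var}_\nu T}\ge\sqrt{(m-1)/48}-2.$$

Lemma A.1 gives $\tau_*\ge cm$. ∎

### Proof of Theorem 4.2

We construct an objective whose minimizers form tori indexed by $\mathbb F_2^m$, where $m=k^2$ and $k$ is large. Two tori are at bounded distance when their labels differ in at most $k$ bits.

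**Sparse relations.** Let $\Omega$ be the set of nonzero vectors in $\mathbb F_2^m$ of weight at most $k$. For each $\omega\in\Omega$ of weight at least $2$, choose a basis vector $e$ in its support and record the relation $\omega+(\omega+e)+e=0$. These relations reduce every element to basis vectors, so they span all linear relations in $\Omega$.

Replace each $\omega$ by $|\Omega|$ copies, and tie consecutive copies by two-term relations. Let the $j$th three-term relation use the $j$th copies. We obtain vectors $(g_i)_{i\in I}$ and a family $\mathcal J$ of subsets of $I$ with the following properties.

* Each $J\in\mathcal J$ has at most three elements, and each $i$ lies in at most three such sets.
* The indicators $1_J$ span the kernel of the surjection $A:\mathbb F_2^I\to\mathbb F_2^m$ given by $Ax=\sum_ix_ig_i$.

Put $n=2(|I|+|\mathcal J|)$ and $\beta=100\log n$. Since $k^k\le|\Omega|\le(m+1)^k$, we have $k\le\beta\le Ck\log k$.

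**The objective.** Use complex coordinates $Z_\ell=r_\ell e^{\mathrm i\theta_\ell}$ for $\ell\in I\cup\mathcal J$. Fix a smooth $\rho$ with values in $[0,1]$, equal to $1$ on $[\frac12,\frac32]$ and supported in $[\frac14,2]$. Fix a smooth $w$ that is constant near $0$, is at least $\frac14$ on $[0,\frac12]$, and equals $(r-1)^2$ for $r\ge\frac12$. Define

$$\psi_i=2\theta_i-\sum_{J\ni i}\theta_J,\qquad\rho_i=\rho(r_i)\prod_{J\ni i}\rho(r_J),$$

with $\psi_i$ reduced modulo $2\pi$ to $(-\pi,\pi]$. Set

$$F=\sum_\ell w(r_\ell)+\sum_{i\in I}\big(2-(1+\cos\psi_i)\rho_i\big).$$

Each term is smooth, has a universally bounded Hessian, and involves at most four variables. Each variable appears in at most four terms. So $F$ is $L$-smooth for a universal $L$.

Let $F_0$ be obtained by replacing each $\rho_i$ with $1$, and let $\nu_0\propto e^{-\beta F_0}$. Under $\nu_0$ we can write

$$\theta_J=2\varphi_J,\qquad\theta_i=\pi x_i+\frac{\psi_i}2+\sum_{J\ni i}\varphi_J,\tag{9}$$

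where all $r_\ell,\varphi_J,\psi_i,x_i$ are independent. Here $\varphi_J$ is uniform on $[0,2\pi]$ and $x$ is uniform on $\mathbb F_2^I$. The densities of $r_\ell$ and $\psi_i$ are proportional to $re^{-\beta w(r)}$ and $e^{\beta\cos\psi}$.

Let $\mathcal G$ be the event that all $|r_\ell-1|\le\frac12$ and all $|\psi_i|\le1$. A union bound gives $\nu_0(\mathcal G^c)\le Cn\sqrt\beta\,e^{-\beta/4}\le n^{-10}$. We have $F\ge F_0$, with equality on $\mathcal G$. Therefore $\nu\le2\nu_0$ and $\nu(\cdot\mid\mathcal G)=\nu_0(\cdot\mid\mathcal G)$.

**Concentration.** Let $f$ be $1$-Lipschitz, and condition on $\mathcal G$. The vector $(r,\varphi,\psi)$ then satisfies (P3). For fixed $x$, the point $Z$ is a $C$-Lipschitz function of this vector, because the relations are sparse. By (P2), $f(Z)$ is within $C$ in $L^4$ of its conditional mean $\bar f(x)$.

Shifting $\varphi_J$ by $\pi$ in (9) has the same effect as adding $1_J$ to $x$. Hence $\bar f$ is a function of $v=Ax$, which is uniform on $\mathbb F_2^m$. Flipping one $x_i$ moves $Z$ by at most $3$. Writing $|\cdot|$ for Hamming weight, we get

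$$|\bar f(v)-\bar f(v')|\le3\lceil|v-v'|/k\rceil.$$

So $\bar f$ is within $3$ of $\min_{v'}\big(\bar f(v')+3|v-v'|/k\big)$. This function of $k^2$ independent bits has differences bounded by $3/k$. By McDiarmid's inequality, its fourth central moment is at most $C$.

Thus, conditionally on $\mathcal G$, the function $f$ is within $C$ in $L^4$ of its conditional mean $f_0$. Everywhere, $|f-f_0|\le\|Z\|+2\sqrt n$, and $\nu(\|Z\|^8)\le Cn^4$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $Cn^{-3}$ to $\nu(|f-f_0|^4)$. This proves $V_4\le C$.

**The test map.** Fix a smooth $\eta$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\eta_i=\eta(\psi_i)\rho_i$.

For $b\le m$, let $I_b=\{i:(g_i)_b=1\}$. Every $|J\cap I_b|$ is even, so

$$s_b=\exp\Big(\mathrm i\sum_{i\in I_b}\big(\theta_i-\tfrac12\psi_i\big)-\mathrm i\sum_J\tfrac12|J\cap I_b|\,\theta_J\Big)$$

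is well defined and continuous near the support of $\prod_{i\in I_b}\eta_i$. By the definition of $\psi_i$, we have $s_b^2=1$, so $s_b$ is locally constant there. Hence

$$S_b=s_b\prod_{i\in I_b}\eta_i$$

is smooth on $\mathbb R^n$. By (9), it equals $(-1)^{(Ax)_b}$ on $\mathcal G$.

Put $D=\sum_i(1-\eta_i)$. Each $1-\eta_i$ is nonnegative with bounded Hessian, so $\|\nabla\eta_i\|^2\le C(1-\eta_i)$. Each variable affects at most three of the $\eta_i$, and each $i$ lies in at most $k$ of the sets $I_b$. Therefore

$$\|\nabla S\|^2\le CkD,\qquad\|\nabla D\|^2\le CD,\qquad\|S\|^2\le k^2.$$

The map $T=\eta(D/\sqrt k)\,S$ is supported in $\{D\le2\sqrt k\}$. It therefore satisfies

$$\|\nabla T\|^2\le C\Big(k\sqrt k+k^2\,\frac{\sqrt k}k\Big)\le Ck^{3/2}.$$

Conditionally on $\mathcal G$, the vector $T$ is uniform on $\{-1,1\}^m$. So $\operatorname{Var}_\nu T\ge k^2/2$. Lemma A.1 gives

$$\tau_*\ge c\sqrt k\ge c\sqrt{\beta/\log\beta}.\qquad∎$$
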